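# How Many Rigid Pieces Must Move at Once? A Sharp Threshold for Group-Move MCMC in SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov chain Monte Carlo with group moves samples a simultaneous localization and mapping (SLAM) posterior by moving one part of the map rigidly against the rest, so that almost all factors cancel. We ask into how many rigid pieces the map must be cut for such a chain to mix quickly. For planar pose graphs with $m$ measurements and $\ell$ long, curved loops, the answer is $2\ell+2$. Resampling the components of a uniformly random spanning forest with that many components decorrelates the state in $O(m)$ steps, which is optimal. With one piece fewer, there are graphs on which every reversible chain needs $\Omega(m^3/\log m)$ steps. For two-piece moves this already happens when the robot drives once around a circle. The results concern the exact nonlinear posterior and allow an accumulated heading error of order $1/\sqrt{\log m}$.

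## 1 INTRODUCTION

A robot that builds a map from noisy measurements needs to know how uncertain that map is, and Markov chain Monte Carlo (MCMC) can quantify this without a Gaussian approximation. Shariff et al. (2015), building on Torma et al. (2010), showed how to design such chains from the symmetries of the posterior. Each factor depends only on relative positions, so a rigid motion of part of the map changes only the factors joining that part to the rest. They recommend groups that leave as many factors unchanged as possible, and every move of their SLAM algorithm cuts the map into two rigid pieces.

This makes each step cheap, but it leaves open how many steps are needed. We show that a single loop can make every two-piece chain slow, and we determine exactly how many pieces remove the slowdown.

Section 2 explains the difficulty on an example and discusses earlier work. Section 3 gives the algorithm and its convergence rate, Section 4 gives the matching lower bound, and Section 5 concludes. Proofs follow the references.

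## 2 MOTIVATION AND PROBLEM STATEMENT

Suppose a robot drives around a circle in $m$ unit steps and recognizes its starting point. Each step is measured with noise $\sigma$ in both position and heading, so the heading on the far side of the circle is uncertain by about $\sigma\sqrt m$.

Cut the loop at two distant edges and turn one arc by an angle $\phi$. At least one cut opens by about $m\phi$, and the measurement there tolerates a gap of only about $\sigma$. Hence $\phi$ is of order $\sigma/m$, and a random walk with such steps needs about $m^3$ of them to cover a distance $\sigma\sqrt m$.

At this scale a cut edge acts as a hinge. Two bodies joined by two hinges cannot move, and neither can a triangle, but a quadrilateral can. In general, $k$ bodies forming $\ell$ independent loops have $k-1+\ell$ hinges. The classical mobility count (Grübler, 1917) gives them $3(k-1)-2(k-1+\ell)$ degrees of freedom, which is first positive at $k=2\ell+2$. This count is only a heuristic: special hinge positions violate it, and it says nothing about convergence. Our problem is to decide whether it is the true threshold for fast mixing.

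Moving several links at once to keep a chain closed is an established idea in polymer simulation, where it is called concerted rotation (Gō and Scheraga, 1970; Dodd et al., 1993). Cantarella and Shonkwiler (2016) prove geometric convergence for related samplers of spatial polygons. We know of no earlier sharp rate for such moves, or of a threshold in the number of pieces. When all headings are known, the least-squares problem is a Laplacian system, and a nearly linear number of two-piece moves solves it on any graph (Henzinger et al., 2020). The obstruction above therefore comes from rotations.

General convergence results do not cover our setting. Those for Gibbs samplers by Ascolani et al. (2024) and Kook and Vempala (2026) require log-concavity. Those for collision processes (Carlen et al., 2003; Caputo, 2008) concern conserved sums of one-particle terms, whereas loop closure is a non-commutative product. Our upper bound writes a function as a divergence and splits that divergence among the moves. Kook and Vempala use such a duality for hit-and-run, and its combination with Bochner's formula is a standard $L^2$ method (see Barthe and Cordero-Erausquin, 2013). We split using the vector fields of Nambu (1973) and the determinantal identity behind volume sampling (Maurer, 1976; Rodomanov and Kropotov, 2020). Our lower bound uses the averaging technique of rigidity theory (see Connelly and Whiteley, 2010).

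## 3 SAMPLING POSE GRAPHS WITH RIGID PIECES

Identify the plane with $\mathbb C$. A pose $x=(y,\theta)\in\mathrm{SE}(2)$ is the map $z\mapsto y+e^{i\theta}z$. A *pose graph* is a connected graph $(V,E)$ with $n$ vertices, $m$ directed edges and $\ell:=m-n+1\ge1$ independent loops. Each vertex has a pose, and that of a root $o$ is fixed with $y_o=0$. The state space is thus $W=\mathrm{SE}(2)^{n-1}$.

An edge $e=(u,v)$ carries a measurement $(z_e,\alpha_e)$ of the relative pose $x_u^{-1}x_v$, and contributes the least-squares factor (cf. Lu and Milios, 1997)

$$p_e(x)=\exp\left(-\frac{|e^{-i\theta_u}(y_v-y_u)-z_e|^2+[\theta_v-\theta_u-\alpha_e]^2}{2\sigma^2}\right),$$

where $[\cdot]$ reduces an angle to $(-\pi,\pi]$. The posterior $P$ has density proportional to $\prod_e p_e$ with respect to Haar measure.

A transition from $x$ to $x'$ is a *$k$-piece move* if $V$ can be partitioned into at most $k$ connected sets, on each of which $x'_vx_v^{-1}$ is constant. Such a move changes at most $k-1+\ell$ relative poses.

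### 3.1 Forest Moves

Assume $n\ge 2\ell+2$. Our transition kernel is the following.

**Procedure 1.** Given the current state $x$:

1. Choose uniformly a spanning forest $\mathcal F$ with $2\ell+2$ components. It omits exactly $3\ell+1$ edges.
2. Let $\mathrm{SE}(2)^{2\ell+1}$ act by moving rigidly each component that does not contain the root. Draw $g$ from this group with density proportional to $\prod_{e\notin\mathcal F}p_e(gx)$.
3. Move to $gx$.

The group is unimodular, acts freely and preserves Haar measure. Steps 2 and 3 are therefore a generalized Gibbs update (Liu and Sabatti, 2000): they resample $x$ from $P$ given the relative poses on $\mathcal F$. Neither the dimension of this draw nor the number of factors it involves depends on $m$.

### 3.2 Convergence

We need three conditions, the first two involving a constant $K$. The first says that edges have bounded average length and that the measurements pass a chi-squared consistency test.

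**Assumption 1.** *There is a reference state $\bar x$ whose edge vectors $d_e:=\bar y_v-\bar y_u$ satisfy $\sum_e|d_e|\le Km$, and for which $\prod_ep_e(\bar x)\ge e^{-K}$.*

The second says that the loops are long and bent. Write $\bar y_e:=\bar y_v$ for the position of the head of $e=(u,v)$. A *circulation* is a function on edges whose inflow equals its outflow at every vertex.

**Assumption 2.** *Every circulation $(a_e,b_e)$ with values in $\mathbb R\times\mathbb R^2$ satisfies*

$$\frac1m\sum_e\big(a_e+\langle b_e,\bar y_e/m\rangle\big)^2\ \ge\ K^{-1}\max_e\,(a_e^2+|b_e|^2).$$

For example, fix a connected network of piecewise smooth roads, none of them straight. Enlarge it and place poses at unit spacing. A circulation is constant along each road, up to edge directions, and a nonzero affine function cannot vanish on a whole road. The left side thus converges to a positive definite form, and $K$ stays bounded as the network grows.

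The third condition limits the scale $\eta:=\sigma\sqrt m$ of the accumulated heading error.

**Assumption 3.** $\eta^{-2}\ge C_0\log m$.

This allows noise too large for linearization. Quadratic terms displace the end of a loop by about $m\eta^2$, while the accumulated position noise is only about $\eta$.

**Theorem 1.** *For every $\ell$ and $K$ there is $C_0$ such that, under Assumptions 1 to 3, the kernel $Q$ of Procedure 1 satisfies*

$$\operatorname{Var}_P(Q^tf)\ \le\ e^{-t/(C_0m)}+e^{-1/(C_0\eta^2)}$$

*for all measurable $f:W\to[-1,1]$ and all $t\ge0$.*

If the initial distribution is at most $H\cdot P$, then by Cauchy–Schwarz the total variation error at time $t$ is at most $\sqrt H$ times the square root of this bound. The second term accounts for rare states, such as those in which a loop has the wrong winding number.

## 4 FEWER PIECES DO NOT SUFFICE

We use two families of pose graphs. In both, the measurements agree exactly with $\bar x$.

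The *polygon* is a regular $m$-gon with unit sides, whose edges are directed arbitrarily.

The *two-station graph* consists of $\ell+1$ tracks and two further poses $o,o'$ at the origin. For $1\le j\le\ell+1$, let $q_j=j+ij^2$ and let $t_j$ be a unit tangent at $q_j$ to the parabola through these points. Track $j$ is a directed path starting at $Sq_j$. It takes $L$ steps equal to $t_je^{i\beta}$, followed by $L$ steps equal to $t_je^{-i\beta}$. Here $\beta>0$ is a small constant depending on $\ell$, and $S=L/\beta$. There is an edge from $o$ to the first pose of each track, and from $o'$ to the last. This graph has $\ell$ loops and $m=(\ell+1)(2L+2)$ edges.

**Theorem 2.** *Consider either the two-station graphs with $k=2\ell+1$, or the polygons with $k=2$. There are positive constants $K,C_0,c$, depending only on $\ell$, such that the following holds for $m\ge C_0$. Assumptions 1 and 2 are satisfied. Under Assumption 3 there is $f:W\to[-1,1]$ such that every $P$-reversible kernel $Q$ making only $k$-piece moves has*

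$$\operatorname{Var}_P(Q^tf)\ge c\qquad\text{for all }t\le c\,m^3/\log m .$$

*If $Q$ is a mixture, with state-independent weights, of reversible kernels that each use one fixed partition, this holds for all $t\le c\,m^3$.*

The first bound allows arbitrary proposals and a state-dependent choice of pieces. In particular, it covers the moves of Procedure 3 of Shariff et al. (2015) for a robot that sees one oriented landmark at the beginning and end of a circuit.

**Remark 1.** The order $m$ in Theorem 1 cannot be improved by any reversible chain that uses a bounded number of pieces. We verify this after proving Theorem 2.

## 5 CONCLUSIONS AND FUTURE WORK

Preserving as many symmetries as possible can cost a factor of $m^2$ in the number of steps. For maps with $\ell$ long, curved loops, $2\ell+2$ rigid pieces always avoid this loss, and $2\ell+1$ pieces may not.

Theorem 1 counts exact conditional draws, applies from a warm start, and has constants that depend on $\ell$ and $K$. It would be useful to obtain the same rate with a simple Metropolis proposal, from a cold start, or with many short loops. For the linearized posterior, Remark 2 below handles every graph.

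## SUPPLEMENTARY MATERIAL — PROOFS

Suppose Assumptions 1 to 3 hold, and put $N=3m$ and $r=3\ell$. The positive constants $c,C$ depend only on $\ell$ and $K$ and may change from line to line. We use a small parameter $\delta>0$, for which any sufficiently small fixed value will do. We choose $C_0$ last, so that $\eta\le\delta$ and $\eta$ is as small as required.

### Coordinates and Closure Equations

Define the residual of $e=(u,v)$ by

$$\rho_e(x)=\sigma^{-1}\Big([\theta_v-\theta_u-\alpha_e],\ e^{i\bar\theta_u}\big(e^{-i\theta_u}(y_v-y_u)-z_e\big)\Big)\in\mathbb R\times\mathbb C .$$

Set $\xi_e=(\omega_e,\tau_e):=\rho_e(x)-\rho_e(\bar x)$ and $\mu:=-\rho(\bar x)$. Then $\xi_e$ encodes the relative pose on $e$, and

$$\prod_ep_e=e^{-|\xi-\mu|^2/2},\qquad|\mu|^2\le2K.$$

We regard $P$ as a measure on $\mathbb R^N$ through the injection $x\mapsto\xi$.

Fix a spanning tree. Haar measure on $W$ is proportional to Lebesgue measure $d\xi_{\rm tree}$ in the coordinates of the tree edges. For $\xi\in\mathbb R^N$, let $\vartheta_v$ be $\sigma$ times the signed sum of the $\omega_e$ along the tree path from $o$ to $v$. For a state, $\vartheta_v\equiv\theta_v-\bar\theta_v\pmod{2\pi}$ and

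$$y_v-y_u=e^{i\vartheta_u}(d_e+\sigma\tau_e).\tag{1}$$

Define

$$B=\{\xi:\ |\vartheta_v|<\delta\text{ and }\sigma|\tau_e|<\delta\text{ for all }v,e\}.$$

Let $\gamma\in\{0,\pm1\}^E$ range over the $\ell$ fundamental cycles, each having value $1$ on its non-tree edge $e^*$. In $B$ no angle wraps around, so a point of $B$ is a state exactly when, for every $\gamma$,

$$\sum_e\gamma_e\omega_e=0,\qquad \sum_e\gamma_ee^{i\vartheta_u}(d_e+\sigma\tau_e)=0.\tag{2}$$

We modify these equations outside $B$. Let $\chi$ be a smooth function on $\mathbb R\times\mathbb C$ that equals $1$ within distance $2$ of the origin and $0$ beyond distance $3$. Put

$$\Psi_e(\vartheta,z)=\chi(\vartheta/\delta,z/\delta)\big((e^{i\vartheta}-1-i\vartheta)d_e+(e^{i\vartheta}-1)z\big).$$

Define $F(\xi)=A\xi+R(\xi)\in\mathbb R^r$ by

$$(A\xi)_\gamma=\Big(m^{-1/2}\sum_e\gamma_e\omega_e,\ \ m^{-3/2}\sum_e\gamma_e\big(\tau_e+i\sigma^{-1}\vartheta_ud_e\big)\Big),$$

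$$R_\gamma(\xi)=\Big(0,\ \ \sigma^{-1}m^{-3/2}\sum_e\gamma_e\Psi_e(\vartheta_u,\sigma\tau_e)\Big).$$

Since $\sum_e\gamma_ed_e=0$, on $B$ the components of $F$ are constant multiples of the left sides of (2).

The entries of $A$ are at most $Cm^{-1/2}$. Summation by parts gives

$$\sigma^{-1}\sum_e\gamma_e\vartheta_ud_e=-\sum_e\gamma_e\omega_e(\bar y_e-\bar y_{e^*}).\tag{3}$$

As $|\bar y_{e^*}|\le Km$, bounded row operations with bounded inverse turn the $\omega_e$ column of $A$ into $\big(m^{-1/2}\gamma_e(1,\bar y_e/m)\big)_\gamma$. Combine the new rows with coefficients $(a_\gamma,b_\gamma)$. The resulting $\omega_e$ entry is $m^{-1/2}(a_e+\langle b_e,\bar y_e/m\rangle)$, where $(a_e,b_e)=\sum_\gamma\gamma_e(a_\gamma,b_\gamma)$ is a circulation equal to $(a_\gamma,b_\gamma)$ on $e^*$. Assumption 2 therefore gives

$$cI\preceq AA^\top\preceq CI.\tag{4}$$

The derivatives of $\Psi_e$ of order $s\le3$ are at most $C(1+|d_e|)\delta^{2-s}$. Its arguments are $\sigma$ times linear forms in $\xi$ with coefficients in $\{0,\pm1\}$. By Assumption 1, the partial derivatives of $R$ of orders one, two and three satisfy

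$$|\partial R|\le C\delta m^{-1/2},\qquad|\partial^2R|\le C\eta m^{-1},\qquad|\partial^3R|\le C\eta m^{-3/2}.\tag{5}$$

In particular, $R$ is $C\delta$-Lipschitz. Since $R(0)=0$ and $\Psi_e$ is supported in a ball of radius $3\delta$, we also have

$$|DR(\xi)\xi-R(\xi)|\le C\min\{\delta^2/\eta,\ \delta|\xi|\}.\tag{6}$$

Let $\Pi$ be the orthogonal projection onto $\ker A$, and write $\xi=\zeta+\nu$ with $\zeta=\Pi\xi$. By (4) and the contraction principle, $F=0$ has a unique solution $\nu(\zeta)$ for each $\zeta$. This solution is smooth and satisfies $|\nu(\zeta)|\le C|R(\zeta)|$. Thus $M:=\{F=0\}$ is a connected, complete submanifold of $\mathbb R^N$.

Put $G=DF\,DF^\top$ and $\Delta=\det G$. The eigenvalues of $G$ lie in $[c,C]$. Let $\lambda=\Delta^{-1/2}\mathrm{vol}_M$ be the measure given by the coarea formula. Wherever $M$ is a graph over $\xi'$ in an orthogonal splitting $\xi=(\xi',\xi'')$, this measure equals $|\det D_{\xi''}F|^{-1}d\xi'$. Let $\widetilde P$ be the normalization of

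$$(2\pi)^{-(N-r)/2}e^{-|\xi-\mu|^2/2}\,\lambda(d\xi),\tag{7}$$

and let $\widetilde{\mathbb E}$ denote its expectation.

**Lemma 1.** *Let $b\in\mathbb R^N$ with $|b|\le1$.*

*(i) $\widetilde P(|\langle b,\xi\rangle|>t)\le Ce^{-ct^2}$ for all $t\ge0$.*

*(ii) The quantities $P(B^c)$, $\widetilde P(B^c)$ and $\|P-\widetilde P\|_{\rm TV}$ are at most $\varepsilon:=m^Ce^{-c\delta^2/\eta^2}$. On $B$, $P\le2\widetilde P$.*

*(iii) For every $c_1>0$ there is $c_2>0$ such that, if $|\Pi b|\ge c_1$ and $C_0$ is large enough, then $\operatorname{Var}_P(\sin\langle b,\xi\rangle)\ge c_2$.*

*Proof.* Let $\mathcal N$ be the Gaussian measure on $\ker A$ with mean $\Pi\mu$ and identity covariance. Under (7), the density of $\zeta$ with respect to $\mathcal N$ is

$$e^{-|\nu(\zeta)-(I-\Pi)\mu|^2/2}\,|\det D_\nu F|^{-1},$$

and the determinant lies in $[c,C]$ in absolute value. The bound $|\Psi_e(\vartheta,z)|\le C(1+|d_e|)(\vartheta^2+|z|^2)$ gives

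$$\mathbb E_{\mathcal N}|\nu|\le C\,\mathbb E_{\mathcal N}|R(\zeta)|\le C\sigma^{-1}m^{-1/2}\eta^2=C\eta .$$

By Markov's inequality, (7) has mass at least $c$. Under $\widetilde P$, the density of $\zeta$ with respect to $\mathcal N$ is therefore at most $Ce^{-|\nu(\zeta)|^2/4}$. Both $\langle b,\zeta\rangle$ and $|\nu|$ have Gaussian tails, which proves (i).

Each $\vartheta_v$, and each coordinate of $\sigma\tau_e$, is $\eta$ times a linear form of norm at most one. A union bound gives $\widetilde P(B^c)\le Cme^{-c\delta^2/\eta^2}$.

On $B$, the derivative of $F$ in the non-tree coordinates has absolute determinant $m^{-7\ell/2}$. So (7) agrees on $B$ with the following multiple of $P$:

$$m^{7\ell/2}\Big(\prod_{e\notin\rm tree}p_e\Big)(2\pi)^{-(N-r)/2}e^{-|\xi_{\rm tree}-\mu_{\rm tree}|^2/2}\,d\xi_{\rm tree}.$$

Outside $B$, either the tree coordinates lie in a set of Gaussian measure at most $Cme^{-c\delta^2/\eta^2}$, or some non-tree factor is at most $Ce^{-c\delta^2/\sigma^2}$. Thus the two unnormalized measures agree on $B$, have mass at least $c$ there, and have mass at most $m^Ce^{-c\delta^2/\eta^2}$ elsewhere. This proves (ii).

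For (iii), the density of $\langle b,\zeta\rangle$ under $\widetilde P$ is at most $C$ times a Gaussian density with bounded mean and variance in $[c_1^2,1]$. Its sine therefore lies in any sufficiently short interval with probability at most $1/2$, and so has variance bounded below. Replacing $\zeta$ by $\xi$ changes this variance by at most $C\widetilde{\mathbb E}|\nu|\le C\eta$. Replacing $\widetilde P$ by $P$ changes it by at most $C\varepsilon$. □

### A Variance Inequality on $M$

We use the following standard result. Norms of Hessians are Hilbert–Schmidt norms unless stated otherwise.

**Proposition 1** (Bakry et al., 2014, Section 3.2 and Appendix C). *Let $M$ be a complete connected Riemannian manifold with probability measure $e^{-\Phi}\mathrm{vol}_M$, where $\Phi$ is smooth, and let $\mathcal L\varphi=\operatorname{div}\nabla\varphi-\langle\nabla\Phi,\nabla\varphi\rangle$. Then $\mathcal L$ is essentially self-adjoint on $C_c^\infty(M)$, so $\mathcal LC_c^\infty(M)$ is dense in the mean-zero subspace of $L^2$. For $\varphi\in C_c^\infty(M)$,*

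$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\|\operatorname{Hess}\varphi\|^2+\mathbb E\,(\operatorname{Ric}+\operatorname{Hess}\Phi)(\nabla\varphi,\nabla\varphi).$$

For $\widetilde P$ we have $\Phi=\frac12|\xi-\mu|^2+\frac12\log\Delta$, up to a constant.

**Lemma 2.** *For all $\varphi\in C_c^\infty(M)$,*

$$\widetilde{\mathbb E}\big[\|\operatorname{Hess}\varphi\|^2+(1+|\xi|^2/m)|\nabla\varphi|^2\big]\le C\,\widetilde{\mathbb E}(\mathcal L\varphi)^2.$$

*Proof.* By (5), the Hilbert–Schmidt norms of $D^2F$ and $D^3F$, and the trace of $D^2F$, are at most $C\eta$. The second fundamental form of $M$ is

$$\mathrm{II}(w,w')=-DF^\top G^{-1}D^2F(w,w').$$

Its norm is at most $C\eta$. So is its trace, because the tangential trace of $D^2F$ differs from the full trace by $r$ terms. The Gauss equation then bounds the operator norm of $\operatorname{Ric}$ by $C\eta^2$.

The gradient of $\log\Delta$, and the operator norm of its Hessian, are at most $C\eta$, both in $\mathbb R^N$ and on $M$. For a unit tangent vector $w$ it follows that

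$$\operatorname{Hess}\Phi(w,w)=1-\big\langle DF(\xi)(\xi-\mu),\,G^{-1}D^2F(w,w)\big\rangle+O(\eta).$$

On $M$ we have $DF(\xi)\xi=DR(\xi)\xi-R(\xi)$. By (6), the last display equals $1+O(\delta^2+\eta)$. Hence $\operatorname{Ric}+\operatorname{Hess}\Phi\succeq\frac12I$ and $\operatorname{Hess}\Phi\preceq2I$. Proposition 1 now gives the claim apart from the term containing $|\xi|^2/m$.

For that term put $s=|\nabla\varphi|$, so that $|\nabla s|\le\|\operatorname{Hess}\varphi\|$ almost everywhere. Integration by parts gives

$$\widetilde{\mathbb E}[s^2|\nabla\Phi|^2]=\widetilde{\mathbb E}\big[s^2\operatorname{div}\nabla\Phi+2s\langle\nabla s,\nabla\Phi\rangle\big]\le\widetilde{\mathbb E}\big[2Ns^2+\tfrac12s^2|\nabla\Phi|^2+2|\nabla s|^2\big].$$

Thus $\widetilde{\mathbb E}[s^2|\nabla\Phi|^2]\le Cm\,\widetilde{\mathbb E}(\mathcal L\varphi)^2$. By (6), the component of $\xi$ normal to $M$ has length at most $C\delta|\xi|\le|\xi|/2$. Hence $|\xi|\le C(1+|\nabla\Phi|)$, which completes the proof. □

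For each set $J$ of $r+1$ coordinates, define a vector field $X_J$ on $\mathbb R^N$ by

$$\langle X_J,b\rangle=\det\begin{pmatrix}b_J^\top\\ (DF)_J\end{pmatrix},\qquad b\in\mathbb R^N,$$

where the subscript selects the columns in $J$. This field moves only the coordinates in $J$, and $DF\,X_J=0$. Its divergence is zero, because the mixed second derivatives of $F$ cancel in pairs. The Cauchy–Binet formula gives

$$\sum_J\langle X_J,w\rangle^2=\Delta|w|^2\qquad\text{for }w\text{ tangent to }M.\tag{8}$$

Let $\mathcal J$ consist of those $J$ for which $X_J$ is not identically zero.

**Theorem 3.** *Let $f$ and $(f_J)_{J\in\mathcal J}$ be bounded measurable functions on $\mathbb R^N$, where $f_J$ does not depend on the coordinates in $J$. Then*

$$\operatorname{Var}_{\widetilde P}f\le Cm^{-r}\sum_{J\in\mathcal J}\widetilde{\mathbb E}(f-f_J)^2 .$$

*Proof.* Since $X_J$ is divergence-free and tangent to every level set of $F$, it preserves $\lambda$. Its adjoint in $L^2(\widetilde P)$ is therefore

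$$X_J^*\psi=-X_J\psi+h_J\psi,\qquad h_J=\langle X_J,\xi-\mu\rangle.$$

For $\psi\in C_c^\infty(M)$, expanding the square and integrating the cross term by parts gives

$$\widetilde{\mathbb E}(X_J^*\psi)^2=\widetilde{\mathbb E}\big[(X_J\psi)^2+(X_Jh_J)\psi^2\big].\tag{9}$$

Also $\widetilde{\mathbb E}[f_JX_J^*\psi]=0$. For smooth $f_J$ this holds because $X_Jf_J=0$, and the general case follows by $L^2$ approximation.

Fix $\varphi\in C_c^\infty(M)$ and put $\psi_J=\Delta^{-1}X_J\varphi$. By (8), $\nabla\varphi=\sum_J\psi_JX_J$, and hence

$$-\mathcal L\varphi=\sum_JX_J^*\psi_J.\tag{10}$$

Let $Y_J=(DX_J)X_J$, which is also supported on $J$. The entries of $X_J$ are $r\times r$ minors of $DF$, so (5) yields

$$|X_J|\le Cm^{-r/2},\qquad|Y_J|\le Cm^{-r-1/2}.$$

Now

$$X_J\psi_J=\Delta^{-1}\operatorname{Hess}\varphi(X_J,X_J)+\Delta^{-1}\langle\nabla\varphi,Y_J\rangle+X_J(\Delta^{-1})\,X_J\varphi .$$

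We square each of the three terms and sum over $J$.

- The first sum is at most $Cm^{-r}\sum_J|(\operatorname{Hess}\varphi)X_J|^2\le Cm^{-r}\|\operatorname{Hess}\varphi\|^2$, by (8).
- The second is at most $Cm^{-r-1}|\nabla\varphi|^2$, since each coordinate belongs to at most $N^r$ sets $J$.
- The third is at most $Cm^{-r}|\nabla\varphi|^2$, by (8) and the bound on $\nabla\log\Delta$.

Furthermore,

$$X_Jh_J=|X_J|^2+\langle Y_J,\xi-\mu\rangle\le Cm^{-r}(1+|\xi|^2/m),\qquad\sum_J\psi_J^2=\Delta^{-1}|\nabla\varphi|^2.$$

Combining these bounds with (9) and Lemma 2 gives

$$\sum_J\widetilde{\mathbb E}(X_J^*\psi_J)^2\le Cm^{-r}\,\widetilde{\mathbb E}(\mathcal L\varphi)^2.$$

By (10) and Cauchy–Schwarz,

$$\big(\widetilde{\mathbb E}[f\mathcal L\varphi]\big)^2=\Big(\sum_{J\in\mathcal J}\widetilde{\mathbb E}\big[(f-f_J)X_J^*\psi_J\big]\Big)^2\le Cm^{-r}\,\widetilde{\mathbb E}(\mathcal L\varphi)^2\sum_{J\in\mathcal J}\widetilde{\mathbb E}(f-f_J)^2 .$$

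Finally let $\mathcal L\varphi$ tend to $f-\widetilde{\mathbb E}f$, as Proposition 1 allows. □

### Proofs of Theorems 1 and 2

For a reversible kernel $Q$, write $\mathcal E(f)=\langle f,(I-Q)f\rangle_P$.

*Proof of Theorem 1.* Suppose the edges having no coordinate in $J$ contain a cycle. The signed sum of the $\omega_e$ around that cycle is a nontrivial linear combination of the angular components of $F$, and it involves no coordinate in $J$. So $(DF)_J$ has rank less than $r$ everywhere, and $X_J\equiv0$.

Consequently, for $J\in\mathcal J$ these edges form a forest with at least $m-r-1$ edges. Choose a subforest $\mathcal F(J)$ with exactly $m-r-1$ edges. It has $2\ell+2$ components. Each forest is chosen for at most $\binom{3r+3}{r+1}$ sets $J$.

Let $|f|\le1$, and let $f_{\mathcal F}$ be the conditional expectation of $f$ under $P$ given $(\xi_e)_{e\in\mathcal F}$. Extend these functions to $\mathbb R^N$, keeping them bounded by one and keeping $f_{\mathcal F}$ a function of the same coordinates. For Procedure 1, $\mathcal E(f)$ is the average of $\mathbb E_P(f-f_{\mathcal F})^2$ over at most $m^{r+1}$ forests. Theorem 3 with $f_J=f_{\mathcal F(J)}$, together with Lemma 1(ii), gives

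$$\operatorname{Var}_Pf\le C_1m\,(\mathcal E(f)+\varepsilon)$$

for a constant $C_1\ge1$. Since $Q$ is an average of orthogonal projections, $Q^2\preceq Q$. Therefore

$$\operatorname{Var}_P(Qf)\le\operatorname{Var}_Pf-\mathcal E(f)\le\Big(1-\frac1{C_1m}\Big)\operatorname{Var}_Pf+\varepsilon .$$

As $|Qf|\le1$, we may iterate to obtain $\operatorname{Var}_P(Q^tf)\le e^{-t/(C_1m)}+C_1m\varepsilon$. By Assumption 3, the last term is at most $e^{-1/(C_0\eta^2)}$ when $C_0$ is large. □

**Remark 2.** For the linearized posterior, meaning $R=0$, no assumptions on the graph are needed. The matrix $A$ always has full rank, and the $X_J$ are constant. Put $a_J=|X_J|^2/\Delta$. Then (8) gives $\sum_Ja_J=3(n-1)$, and (8) and (9) give $\sum_{J\in\mathcal J}a_J^{-1}\widetilde{\mathbb E}(X_J^*\psi_J)^2\le\widetilde{\mathbb E}(\mathcal L\varphi)^2$. Choosing $\mathcal F(J)$ with probability proportional to $a_J$ thus gives a spectral gap of at least $1/(3(n-1))$.

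For Theorem 2 we first convert a finite move into an infinitesimal one. Take states $x,x'\in B$, and put

$$g_v=x_v'x_v^{-1},\qquad\hat y_v=\frac{y_v+y_v'}2,\qquad\Omega_v=2\tan\frac{\vartheta_v'-\vartheta_v}2 .$$

The identity $e^{i\phi}-1=i\tan(\phi/2)(e^{i\phi}+1)$ shows that $g_v$ determines a velocity field $Z_v(z)=w_v+i\Omega_vz$ satisfying

$$g_vz-z=Z_v\big((z+g_vz)/2\big)\qquad\text{for all }z.\tag{11}$$

We have $Z_o=0$, and $Z_u=Z_v$ across every edge whose relative pose is unchanged. Let $\kappa=2\sigma\max_e|\tau_e'-\tau_e|$.

**Lemma 3.** *For every edge $e=(u,v)$, we have $|Z_v(\hat y_v)-Z_u(\hat y_v)|\le\kappa$.*

*Proof.* By (1), $g_uy_v=y_v'-a$, where $a=\sigma e^{i\vartheta_u'}(\tau_e'-\tau_e)$. Also $g_vy_v=y_v'$. Apply (11) at $z=y_v$ for both $u$ and $v$, and subtract. This gives $Z_v(\hat y_v)-Z_u(\hat y_v)=a(1-i\Omega_u/2)$, whose modulus is at most $2|a|$. □

*Proof of Theorem 2.* Assumption 1 is immediate for both families. Assumption 2 follows as in Section 3.2, since the rescaled heads equidistribute on fixed curves that are not straight: a circle, or one V-shaped curve per track. For each family we will find $b$ with $|b|\le1$ and $|\Pi b|\ge c$ such that every $k$-piece move between states in $B$ satisfies

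$$|\langle b,\xi'-\xi\rangle|\le Cm^{-3/2}\max_e|\tau_e'-\tau_e|.\tag{12}$$

*Two-station graphs.* Define $b$ by $\langle b,\xi\rangle=\vartheta_{o'}/\eta$. On each track, the sum of the outer products of the vectors $m^{-1/2}(1,\bar y_e/m)$ is at least $cI$. We can therefore choose $\xi$ of bounded norm, supported on the angular coordinates of the track edges, with $\sum\omega_e=\sqrt m$ and $\sum\omega_e\bar y_e=0$ on every track. By (3), $A\xi=0$, while $\langle b,\xi\rangle=1$. Hence $|\Pi b|\ge c$.

Call a track together with its two long edges a *route*, and let $k_j$ be the number of relative poses that change on route $j$. If some $k_j=0$, then $x'_{o'}=x_{o'}$ and (12) holds. Otherwise, deleting the changed edges leaves $2+\sum_j(k_j-1)\le2\ell+1$ components. Equivalently,

$$\sum_j(3-k_j)\ge3.$$

So either three routes have $k_j\le2$, or one route has $k_j=1$ and another has $k_j\le2$.

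If $k_j=1$, Lemma 3 gives $|Z_{o'}(z)|\le\kappa$ at a point $z=\hat y_v$ of track $j$.

If $k_j=2$, let $Z$ be the field between the two changed edges. There are points $z',z$ of the averaged track with $|Z(z')|\le\kappa$ and $|Z(z)-Z_{o'}(z)|\le\kappa$. Let $t$ be the mean edge vector of the averaged track between these points, or $t_j$ if they coincide. Since $Z(z)-Z(z')$ is perpendicular to $t$, we obtain $|\langle Z_{o'}(z),t\rangle|\le4\kappa$.

Consider the exact versions of these conditions on a field $Z(z)=w+i\Omega z$: a *pin*, $Z(q_j)=0$, and a *bar*, $\langle Z(q_j),t_j\rangle=0$. A pin implies the corresponding bar. A nonzero field satisfying bar $j$ is either a rotation about a point of the $j$th tangent line or a translation perpendicular to that line. No three tangents of a parabola are concurrent, no two are parallel, and $q_j$ lies on no other tangent. Hence three distinct bars, or a pin and a different bar, force $Z=0$.

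These finitely many linear systems in $(w,\Omega)$ remain uniformly invertible when each $q_j$ and $t_j$ is perturbed by at most some $\beta_0>0$ depending only on $\ell$. Take $\beta=\beta_0/4$. By (1), the points and directions found above satisfy

$$|z/S-q_j|\le2\beta+C\delta,\qquad|t-t_j|\le\beta+2\delta .$$

For small $\delta$, uniform invertibility applies to the field $z\mapsto Z_{o'}(Sz)$ and gives $S|\Omega_{o'}|\le C\kappa$. Since $|\vartheta'_{o'}-\vartheta_{o'}|\le|\Omega_{o'}|$ and $S\ge cm$, this proves (12).

*Polygons.* Number the vertices cyclically. Let $b$ have $\omega_e$ entry $m^{-1/2}\gamma_e\cos(4\pi v/m)$ for $e=(u,v)$, and all other entries zero. Then $|b|\le1$. Comparing Riemann sums with their integrals, and using (3), gives $|b|^2\to1/2$ and $Ab\to0$. By (4), $|\Pi b|\ge1/2$ for large $m$.

A nontrivial two-piece move changes exactly two edges. Let $s$ be the cyclic distance between their heads. By (1), the averaged heads are at least $(2/\pi-2\delta)s$ apart. Lemma 3 shows that the field of the moving piece is at most $\kappa$ at both heads, so its angular velocity satisfies $|\Omega|s\le C\kappa$. The two increments $\gamma_e(\omega'_e-\omega_e)$ are opposite and have size at most $|\Omega|/\sigma$. Thus

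$$|\langle b,\xi'-\xi\rangle|\le m^{-1/2}\cdot\frac{4\pi s}{m}\cdot\frac{|\Omega|}{\sigma}\le Cm^{-3/2}\frac{\kappa}{\sigma},$$

which is (12).

*Conclusion.* Put $f=\sin\langle b,\xi\rangle$. By Lemma 1(iii), $\operatorname{Var}_Pf\ge c$. Let $(x,x')$ be one step of the stationary chain. By (12) and Lemma 1(i) and (ii),

$$\mathcal E(f)=\tfrac12\mathbb E\big(f(x')-f(x)\big)^2\le Cm^{-3}\,\widetilde{\mathbb E}\max_e|\tau_e|^2+4\varepsilon\le Cm^{-3}\log m,$$

where $C_0$ is large enough that $\varepsilon\le m^{-3}$. For a kernel that uses one fixed partition, the maximum runs over at most $k-1+\ell$ fixed edges, and the logarithm disappears. By linearity, it also disappears for state-independent mixtures of such kernels.

The spectrum of $Q$ lies in $[-1,1]$, where $1-s^{2t}\le2t(1-s)$. Therefore

$$\operatorname{Var}_P(Q^tf)\ge\operatorname{Var}_Pf-2t\,\mathcal E(f),\tag{13}$$

and the theorem follows. □

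*Proof of Remark 1.* Fix $k$. In a stationary $k$-piece chain, at least half of the edges change with probability at most $2(k+\ell)/m$ per step. Since $I-\Pi$ has trace $r$, all but at most $2r$ coordinate vectors $b$ have $|\Pi b|^2\ge1/2$. For large $m$, some coordinate $\omega_e$ has both properties. The function $f=\sin\omega_e$ then has $\mathcal E(f)\le4(k+\ell)/m$ and, by Lemma 1(iii), variance at least $c$. By (13), the chain needs $\Omega(m)$ steps. □
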